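# Valid inference with one arbitrary nuisance model under violations of principal ignorability

Claude

*Autonomous unpublished manuscript*

## Abstract

Sensitivity bounds for principal ignorability depend nonlinearly on the principal scores. Existing guarantees therefore require those scores to be estimated consistently. We show that valid inference does not need this. For sensitivity models that bound the ROC curve between latent strata, including the model of Park, Lu and Yang, the sharp upper endpoint is separately concave in the complier fraction and the outcome distribution. This curvature absorbs the product bias of the one-step estimator. In a randomized trial, ordinary Wald intervals are valid with arbitrary principal scores once the outcome fit has error $o(n^{-1/4})$. If the ROC bound is strongly concave, either fit may be the accurate one, and which one may change with the covariates. Under principal ignorability itself, neither guarantee can be obtained from error bounds alone. For the model of Park, Lu and Yang, we find the exact widening that a given outcome error requires and prove that the resulting confidence bound is asymptotically most accurate among all valid procedures. We also show that no continuous sensitivity model improving on the trimming bounds can relax the exponent $1/4$. Finite-sample guarantees for learned assignment policies follow.

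## 1 Introduction

An offer of treatment changes the behavior of some people and not others. Its effect on the first group, the compliers, is a standard target of principal stratification (Frangakis and Rubin, 2002). If the offer can act directly on outcomes, randomization does not identify this effect, because compliers are observed only in mixtures with other strata. Principal ignorability (PI) resolves the mixtures by assuming that their components agree given covariates (Ding and Lu, 2017). The effect then has a triply robust estimator, which is consistent when any two of the propensity, principal score and outcome models are correct (Jiang, Yang and Ding, 2022).

PI cannot be tested, and relaxing it appears to cost part of this robustness. Nguyen et al. (2024) encounter such a loss for point-identifying sensitivity models. Chen, Harhay and Li (2026) develop one-step inference for bounds based on ratios of stratum means. Park, Lu and Yang (2026) obtain sharp bounds that use the whole outcome distribution. Their consistency theorem requires correct principal scores, and their inference requires principal score error $o_P(n^{-1/4})$.

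Their analysis of the Oregon Health Insurance Experiment shows why this matters. Outcomes are fitted by forests and boosting. Principal scores come from a penalized logistic regression, and up to 11.79% of its predictions are altered by projection. If that regression is wrong, the available theory gives no coverage guarantee.

We show that a sensitivity analysis can tolerate more model error than the PI analysis it checks. The reason is an exact identity for the bias of the one-step estimator. It contains the usual product of nuisance errors, together with two nonnegative terms that widen the interval. Completing the square cancels the product, however large one of its factors is.

Table 1 summarizes the consequences in a randomized trial. The entries are attained by one-step estimators and cannot be improved by any procedure that relies only on the stated error bound. For the model of Park, Lu and Yang we also determine the optimal constant. The order $r^2$ is the best possible over all continuous sensitivity models that improve on the trimming bounds of Zhang and Rubin (2003) and Lee (2009).

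**Table 1.** Worst-case order of the widening, beyond sampling error, needed for a valid confidence interval. The last row is due to Ji, Lei and Spector (2023).

| Model | Outcome error $r$, principal scores arbitrary | Principal score error $r$, outcome fit arbitrary |
|---|---|---|
| Principal ignorability | $r$ | $r$ |
| Density ratio model (Example 1) | $r^2$ | $r$ |
| Strongly concave ROC bound (Example 2) | $r^2$ | $r^2$ |
| Trimming bounds | $0$ | $0$ |

Conservative behavior under misspecification has precedents. Dorn, Guo and Kallus (2025) introduced double validity in the marginal sensitivity model, where an incorrect quantile widens the bounds. Jin, Ren and Zhou (2022) and Park, Lu and Yang (2026) have related results. In these papers the function that may be wrong is a dual variable. Ji, Lei and Spector (2023) use weak duality to remove all accuracy conditions in randomized trials, for models defined by linear moment inequalities. For observational data they also let a conservative bias dominate the propensity error, which is the nearest precedent for our argument. The models considered here are not convex, and we show that their assumption-free guarantee cannot extend to them.

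For point-identified effects, error bounds alone do not permit root-$n$ inference with an inconsistent nuisance fit (Balakrishnan, Kennedy and Wasserman, 2023; Jin and Syrgkanis, 2025). Modified estimators recover it under additional structure (Benkeser et al., 2017). In particular, Bonvini et al. (2024) obtain the minimum of two squared errors under smoothness conditions. We obtain a one-sided version of that rate with no smoothness and no modification of the estimator. Our lower bounds use mixture arguments in the tradition of Donoho (1988) and Robins and Ritov (1997).

Section 2 fixes the setting, and Section 3 defines the sensitivity models. Section 4 establishes validity, and Section 5 establishes optimality. Section 6 treats policy learning. Proofs are in the Appendix.

## 2 Problem setup

### 2.1 Noncompliance and principal strata

We observe $n$ independent copies of $O=(X,Z,S,Y)\sim P$. Here $X$ is a Euclidean covariate, $Z\in\{0,1\}$ is assignment, $S\in\{0,1\}$ is receipt and $Y\in[0,1]$ is the outcome. Potential values under assignment $z$ are $S(z)$ and $Y(z)$.

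**Assumption 1 (Causal structure).** $(S,Y)=(S(Z),Y(Z))$, the potential values are jointly independent of $Z$ given $X$, and $S(1)\ge S(0)$.

Assumption 1 is maintained throughout. Define
$$
e_z(x)=P(Z=z\mid X=x),\qquad p_z(x)=P(S=z\mid X=x,Z=z).
$$
The conditional probability of being a complier is $\pi_C(x)=p_0(x)+p_1(x)-1$. We assume $\pi_C=\mathbb E[\pi_C(X)]>0$. Compliers form the fraction $\gamma_z(x)=\pi_C(x)/p_z(x)$ of the cell $Z=S=z$, with $0/0=0$.

Let $F_z(\cdot\mid x)$ be the outcome law in this cell, with survival function $t_z(y\mid x)=F_z((y,1]\mid x)$. Then
$$
F_z=\gamma_zG_z+(1-\gamma_z)H_z,
$$
where $G_z$ is the conditional law of $Y(z)$ among compliers and $H_z$ is its law in the other stratum of the cell.

Write $\psi_z=\mathbb E[Y(z)\mid S(1)>S(0)]$ and $\psi_C=\psi_1-\psi_0$. Replacing $Y$ by $1-Y$ in one arm turns
$$
\theta=\psi_0+\psi_1
$$
into $1+\psi_C$ or $1-\psi_C$. The models of Section 3 are invariant under this recoding, so it suffices to study upper confidence bounds for $\theta$. Two such bounds, each with error probability $\alpha/2$, cover the whole identified interval for $\psi_C$.

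### 2.2 Working models

The fits $\hat e_z,\hat p_z,\hat F_z$ come from an independent sample, on which we condition. They satisfy $\hat e_0+\hat e_1=1$, $\hat p_z\in[0,1]$ and $\hat p_0+\hat p_1\ge1$. A hat on any other quantity denotes its plug-in value. Throughout, $e_z,\hat e_z\ge\epsilon$ for a fixed $\epsilon>0$, and $\mathbb E_n$ is the sample mean. The pointwise errors are
$$
\delta_z(x)=\gamma_z(x)-\hat\gamma_z(x),\qquad
d_z(x)^2=\int_0^1\{t_z(y\mid x)-\hat t_z(y\mid x)\}^2\,dy .
$$

The next condition is used only where it is cited.

**Assumption 2 (Overlap and nondegeneracy).** Almost surely, $\pi_C(X)$, $1-p_z(X)$ and the variance of $F_z(\cdot\mid X)$ are at least $\epsilon$ for $z=0,1$. The same holds for their fitted versions.

## 3 Distributional sensitivity through ROC curves

### 3.1 Admissible complier distributions

Fix $\Lambda>1$. An *ROC bound* is a concave function $g:[0,1]\to[0,1]$, other than the identity, with $g(0)=0$, $g(1)=1$ and slopes in $[\Lambda^{-1},\Lambda]$. Its sensitivity model requires, in both arms and for almost every $x$,
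$$
G_z(E\mid x)\le g\{H_z(E\mid x)\}\qquad\text{for every Borel set }E. \tag{1}
$$
Thus a rule that uses the outcome to flag compliers, with false positive rate $u$, has true positive rate at most $g(u)$. This way of comparing two laws is the trade-off function formulation of Dong, Roth and Su (2022). The excluded choice $g(u)=u$ is PI. We call $g$ *strongly concave* if $g(u)+ku^2$ is concave for some $k>0$.

**Example 1 (Density ratio model).** For $g(u)=\min\{\Lambda u,\,1-(1-u)/\Lambda\}$, condition (1) says that $\Lambda^{-1}\le dG_z/dH_z\le\Lambda$. By Bayes' rule this is the model of Park, Lu and Yang (2026).

**Example 2 (Event odds model).** For $g(u)=\Lambda u/\{1+(\Lambda-1)u\}$, condition (1) bounds by $\Lambda$ the odds ratio between complier status and any outcome event. This $g$ is strongly concave and has a Lipschitz derivative. The model lies between the density ratio models with parameters $\Lambda^{1/2}$ and $\Lambda$. For binary outcomes it lets the odds ratio parameter of Nguyen et al. (2024) range over $[\Lambda^{-1},\Lambda]$.

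### 3.2 Sharp bounds

For $\gamma,t\in[0,1]$, let $u=u(\gamma,t)$ and $v=v(\gamma,t)$ be the unique solution of
$$
t=\gamma v+(1-\gamma)u,\qquad v=g(u).
$$
For a law $F$ with survival function $t(\cdot)$, put
$$
T(\gamma,F)=\gamma\int_0^1v\{\gamma,t(y)\}\,dy .
$$

**Proposition 1 (Sharp endpoint).** Under (1), the largest possible value of $\gamma_z\int y\,dG_z$ is $T(\gamma_z,F_z)$. One full-data law compatible with $P$ attains it in both arms at almost every $x$. Hence the sharp upper bound on $\theta$ is
$$
\theta_+(P)=\frac1{\pi_C}\sum_z\mathbb E\big[p_z\,T(\gamma_z,F_z)\big]. \tag{2}
$$

## 4 Robust estimation and inference

### 4.1 The one-step estimator

For $s>0$, write
$$
K_s(\gamma)=1-\gamma+s\gamma,\qquad w_s(\gamma)=s\gamma/K_s(\gamma).
$$
Fix an arm and a covariate value. Let $\hat u(y),\hat v(y)$ correspond to $(\hat\gamma,\hat t(y))$, and let $u(y),v(y)$ correspond to $(\gamma,t(y))$. Let $\hat s(y)$ be the right derivative of $g$ at $\hat u(y)$, or the left derivative if $\hat u(y)=1$. Set
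$$
\hat w=w_{\hat s}(\hat\gamma),\qquad \hat\Delta=\hat v-\hat u\ge0,\qquad
\hat\kappa=\int_0^1\hat\Delta\,dy,\qquad \hat m=\int_0^1(\hat v-\hat w\hat\Delta)\,dy .
$$
The quantity $\hat\kappa$ is the fitted worst-case difference between the two stratum means. Where $T$ is differentiable, $\hat m$ and $\hat w$ are its derivatives in $\gamma$ and in $t(\cdot)$.

The estimating functions are
$$
\begin{aligned}
\hat N_z={}&\hat p_z\hat T_z
+\frac{\mathbb 1\{Z=z\}}{\hat e_z}\{\hat T_z+(1-\hat\gamma_z)\hat m_z\}\big(\mathbb 1\{S=z\}-\hat p_z\big)\\
&+\frac{\mathbb 1\{Z=1-z\}}{\hat e_{1-z}}\,\hat m_z\big(\mathbb 1\{S=1-z\}-\hat p_{1-z}\big)\\
&+\frac{\mathbb 1\{Z=S=z\}}{\hat e_z}\int_0^1\hat w_z(y)\big(\mathbb 1\{Y>y\}-\hat t_z(y)\big)\,dy,\\
\hat D={}&\hat\pi_C(X)+\sum_z\frac{\mathbb 1\{Z=z\}}{\hat e_z}\big(\mathbb 1\{S=z\}-\hat p_z\big).
\end{aligned}\tag{3}
$$
Let $\hat N=\hat N_0+\hat N_1$. The estimator is $\hat\theta=\mathbb E_n[\hat N]/\mathbb E_n[\hat D]$, and its population counterpart is $\bar\theta=\mathbb E[\hat N]/\mathbb E[\hat D]$.

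### 4.2 Curvature and nuisance error

Define
$$
b_z=\hat T_z+\hat m_z\delta_z+\int_0^1\hat w_z(t_z-\hat t_z)\,dy-T(\gamma_z,F_z).
$$
A positive value of $b_z$ makes the upper bound conservative.

**Lemma 1 (Exact bias).** If $\hat e_1=e_1$, then $\mathbb E[\hat N_z\mid X]=p_z\{T(\gamma_z,F_z)+b_z\}$. For arbitrary fits, suppressing $z$,
$$
b=\int_0^1\left[\frac{\hat s\,\{\hat\Delta\delta^2-\delta(t-\hat t)\}}{K_{\hat s}(\gamma)K_{\hat s}(\hat\gamma)}
+\frac{\gamma(1-\gamma)}{K_{\hat s}(\gamma)}\,\ell\right]dy, \tag{4}
$$
where $\ell=g(\hat u)+\hat s(u-\hat u)-g(u)\ge0$.

Under PI both $\hat\Delta$ and $\ell$ vanish, and only the product of errors remains. Away from PI, that product is the only term in (4) that can be negative.

Define the *effective error*
$$
a_z=\begin{cases}\min(\delta_z^2,d_z^2)&\text{if $g$ is strongly concave},\\ d_z^2&\text{otherwise}.\end{cases}
$$
In Sections 4 and 6, positive constants $c,C$ depend only on $g,\Lambda$ and $\epsilon$.

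**Theorem 1 (Triple validity and absorption of the product bias).** Let $g$ be any ROC bound.

(i) $T$ is concave in $\gamma$ for fixed $F$, and concave in $F$ for fixed $\gamma$. If at almost every $x$ two of the three fits $\hat e_1$, $(\hat p_0,\hat p_1)$ and $(\hat F_0,\hat F_1)$ are correct, then $\bar\theta\ge\theta_+$.

(ii) For arbitrary fits, $b_z\ge\hat\kappa_z\delta_z^2/\Lambda-\Lambda|\delta_z|d_z$. In particular, wherever $\hat\kappa_z>0$,
$$
b_z\ge-\frac{\Lambda^3d_z^2}{4\hat\kappa_z}.
$$

(iii) Under Assumption 2,
$$
b_z\ge c(\delta_z^2+d_z^2)-Ca_z .
$$
If $g'$ is Lipschitz, then also $b_z\le C(\delta_z^2+d_z^2)$.

The last bound in (ii) does not involve the principal score error. It divides the squared outcome error by a measure of identification uncertainty. The constants therefore deteriorate as the model approaches PI.

Part (i) gives a sign to the locally quadratic bias found by Park, Lu and Yang. Their simulations agree with it. At $n=5000$ and $\Lambda=5$ with misspecified principal scores, their doubly robust arm-1 interval averages $[2.714,5.124]$, which contains the sharp interval $[2.746,5.089]$. Their regression and weighting intervals both lie strictly inside it.

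The same inequalities apply to covariates that were never measured.

**Corollary 1 (Omitted covariates).** Suppose Assumption 1 and model (1) hold given $(X,V)$, and $Z$ is independent of $V$ given $X$. Compute $\theta_+$ from $X$ alone. Let $\delta_z,d_z$ compare the true nuisance functions given $(X,V)$ with those given $X$. If $\delta_zd_z=0$ almost surely in both arms, then $\theta\le\theta_+$. If Assumption 2 holds at both levels, then
$$
\theta\le\theta_++C\,\mathbb E[a_0+a_1].
$$

Omitting a variable that changes the complier fractions but not the cell outcome laws therefore never invalidates the bounds, whatever its strength. This is a relative of the attenuation of odds ratios under marginalization (Neuhaus and Jewell, 1993).

### 4.3 Wald inference

Let $q_\alpha=\Phi^{-1}(1-\alpha)$, and define
$$
\mathcal U_n=\hat\theta+\frac{q_\alpha\hat\sigma}{\sqrt n},\qquad
\hat\sigma^2=\frac{\mathbb E_n[(\hat N-\hat\theta\hat D)^2]}{(\mathbb E_n[\hat D])^2}.
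$$

**Theorem 2 (Inference with one arbitrary fit).** There is a sequence $\eta_n\to0$ such that, for all laws and fits satisfying Assumption 2,
$$
P(\theta_+\le\mathcal U_n)\ \ge\ 1-\alpha-\eta_n-C\sqrt n\;\mathbb E\big[(\hat e_1-e_1)^2+a_0+a_1\big].
$$
If $g'$ is Lipschitz and $\mathbb E[(\hat e_1-e_1)^2+\sum_z(\delta_z^2+d_z^2)]=o(n^{-1/2})$, the coverage tends to $1-\alpha$.

In a randomized trial, every ROC model thus gives valid inference with arbitrary principal scores once $\|d_z\|_{L^2(P)}=o(n^{-1/4})$ in both arms. Strongly concave models need only
$$
\mathbb E[\min(\delta_z^2,d_z^2)]=o(n^{-1/2}),\qquad z=0,1 .
$$
Both fits may then be inconsistent, provided that they fail in different parts of the covariate space. The analyst need not know where. The theorem allows discrete outcomes and nonunique quantiles.

## 5 Limits of valid inference

In this section the propensity is known, so $\hat e_1=e_1$. A statistic $\widetilde{\mathcal U}_n$ is *valid* on a class of laws if $P\{\theta_+(P)\le\widetilde{\mathcal U}_n\}\ge1-\alpha$ throughout the class. It is *asymptotically valid* if the infimum of these probabilities has lower limit at least $1-\alpha$. The statistic may be any function of the sample and the fits.

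### 5.1 The optimal bound in the density ratio model

Consider Example 1. Park, Lu and Yang fit a quantile and two regressions in place of a whole distribution, and we analyze their estimator in that form. In each arm, let $\hat Q(x)\in[0,1]$ be arbitrary. Let $\hat A,\hat B\in[0,1]$ be fits of
$$
A=\mathbb E[(Y-\hat Q)_+\mid X,Z=S=z],\qquad B=\mathbb E[(\hat Q-Y)_+\mid X,Z=S=z].
$$
In their notation, $\hat A=\hat\rho_{z+}$ and $\hat B=\hat\rho_{z+}-\hat\mu_z+\hat Q_{z+}$. Put
$$
J(\gamma;A,B)=\gamma\hat Q+w_\Lambda(\gamma)A-w_{1/\Lambda}(\gamma)B .
$$
Their estimating function is (3) with $\hat T=J(\hat\gamma;\hat A,\hat B)$ and $\hat m=\partial_\gamma J(\hat\gamma;\hat A,\hat B)$, and with the integral replaced by
$$
w_\Lambda(\hat\gamma)\{(Y-\hat Q)_+-\hat A\}-w_{1/\Lambda}(\hat\gamma)\{(\hat Q-Y)_+-\hat B\}.
$$
In this subsection $\hat N$ and $\mathcal U_n$ refer to this version, and the condition on fitted variances is dropped from Assumption 2. Measure the outcome error by
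$$
h_z=\frac1{\Lambda-1}\left[\frac{\Lambda\big(\sqrt A-\sqrt{\hat A}\big)^2}{K_\Lambda(\hat\gamma_z)}
+\frac{\big(\sqrt B-\sqrt{\hat B}\big)^2}{K_{1/\Lambda}(\hat\gamma_z)}\right],\qquad
\rho(P)=\sum_z\mathbb E[p_zh_z].
$$
For $\beta>0$, let $\mathcal P_n(\beta)$ contain the laws that satisfy Assumption 2 and $\rho(P)\le\beta/\sqrt n$. This class places no accuracy condition on the principal scores or the quantiles.

Call $P_0$ *regular* if it satisfies three conditions: its covariate law is atomless, Assumption 2 holds with $2\epsilon$, and each $F_z(\cdot\mid x)$ has a density on $[0,1]$ that is uniformly bounded above and away from zero.

**Theorem 3 (Exact price of outcome error).**

(i) For every law and all fits, $\theta_+\le\bar\theta+\rho(P)/\pi_C$. Consequently
$$
\mathcal U_n^\beta=\mathcal U_n+\frac{\beta}{\sqrt n\,\mathbb E_n[\hat D]}
$$
is asymptotically valid on $\mathcal P_n(\beta)$.

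(ii) Let $P_0$ be regular, and let the fits, including the quantiles, equal their true values under $P_0$. Write $\theta_0=\theta_+(P_0)$, $\pi_0=\pi_C(P_0)$ and $\sigma_0^2=\operatorname{Var}_{P_0}(\hat N-\theta_0\hat D)/\pi_0^2$. Every $\widetilde{\mathcal U}_n$ that is asymptotically valid on $\mathcal P_n(\beta)$ satisfies
$$
\limsup_{n\to\infty}P_0\left\{\sqrt n(\widetilde{\mathcal U}_n-\theta_0)<\frac{\beta}{\pi_0}+\lambda\sigma_0\right\}\le\Phi(\lambda-q_\alpha)
\qquad\text{for all }\lambda\ge0 .
$$
The bound $\mathcal U_n^\beta$ attains equality for every such $\lambda$.

(iii) For the same $P_0$ and fits, there are $c_0,r_0>0$ with the following property. Let $0<r\le r_0$, and let $\widetilde{\mathcal U}_n$ be valid on all laws satisfying Assumption 2 and $|p_z-\hat p_z|\le r$ for $z=0,1$. Then, for every $n$,
$$
P_0(\widetilde{\mathcal U}_n\ge\theta_0+c_0r)\ge1-\alpha .
$$

Part (ii) is an efficiency bound that accounts for misspecification. No procedure can reduce the sampling term or the widening term, even by a constant factor. Part (iii) shows that the two fits play unequal roles in this model. Protection against a bad outcome fit requires curvature of $g$, as in Example 2.

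### 5.2 Limits for arbitrary sensitivity models

We next ask whether a different sensitivity model could be more robust. A *general model* is any set of triples $(\gamma,G,H)$ that contains every triple $(\gamma,F,F)$. Define
$$
T(\gamma,F)=\sup\Big\{\gamma\int y\,dG:\ (\gamma,G,H)\text{ is in the model},\ \gamma G+(1-\gamma)H=F\Big\},
$$
and define $\theta_+$ by (2). We call the model *continuous* if $T$ is continuous in $(\gamma,F)$ under weak convergence. The model containing all triples gives the trimming bounds, which we denote by $T_\infty$ and $\theta_\infty$.

For $0<\gamma<1$, let $P_{\gamma,F}$ be the following law. The covariate is uniform on $[0,1]$ and independent of $(Z,S,Y)$, and
$$
e_1=\tfrac12,\qquad p_1=\frac1{1+\gamma},\qquad p_0=\frac{2\gamma}{1+\gamma},\qquad F_1=F .
$$
Outcomes in the other three cells are uniform. Under this law $\gamma_1=\gamma$ and $\gamma_0=1/2$.

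**Theorem 4 (Limits over all models and procedures).** Consider any continuous general model.

(i) Let $P_0$ have an atomless covariate law. If $\widetilde{\mathcal U}_n$ is valid on all laws with the same covariate law and propensity, then
$$
P_0\{\widetilde{\mathcal U}_n\ge\theta_\infty(P_0)\}\ge1-\alpha .
$$

(ii) For each $(\gamma,F)$, take the nuisance functions of $P_{\gamma,F}$ as the fits. Suppose there is always a bound that converges in $P_{\gamma,F}$-probability to $\theta_+(P_{\gamma,F})$ and is asymptotically valid on the laws at which either the principal score fit or the outcome fit is correct. Then $T$ is concave in each argument.

(iii) Suppose $\omega=T_\infty(\gamma,F)-T(\gamma,F)>0$ for some $(\gamma,F)$. Then there are $\epsilon,r_0>0$ and a law $P_0$ with the following property. Take the nuisance functions of $P_0$ as the fits. Let $0<r\le r_0$, and let $\widetilde{\mathcal U}_n$ be valid on all laws satisfying Assumption 2, $|\delta_z|\le r$ and $d_z\le r$ for $z=0,1$. Then, for every $n$,
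$$
P_0\{\widetilde{\mathcal U}_n\ge\theta_+(P_0)+2\omega r^2\}\ge1-\alpha .
$$

By (i), a sensitivity restriction is statistically useless unless something is assumed about the nuisance functions. By (ii), the separate concavity in Theorem 1 is necessary for triple validity. By (iii), any gain over trimming costs a widening of order $r^2$, even when both fits have error at most $r$. Strongly concave ROC models achieve this order when only one does.

Appendix A.7 records two further consequences. Under PI the necessary widening is of order $r$ when either fit is arbitrary. In ROC models, conservativeness under incorrect principal scores is unavoidable.

## 6 Maximin assignment policies

Consider a randomized trial and an ROC bound $g$. For a rule $\pi$ from covariates to $\{0,1\}$, let $V_-(\pi)$ be the sharp lower bound on the complier mean of $Y(\pi(X))$. Compute (3) with $Y$ replaced by $1-Y$ in both arms, and put
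$$
\hat V_-(\pi)=1-\frac{\mathbb E_n[\hat N_{\pi(X)}]}{\mathbb E_n[\hat D]} .
$$
Let $\Pi$ be a pointwise measurable class of VC dimension $\nu$, such as trees of fixed depth.

Nuisance error enters our bounds through squared distances, and these are excess prediction losses. They can therefore be bounded from the data. Define
$$
L_p(p)=\big(\mathbb 1\{S=Z\}-p_Z(X)\big)^2,\qquad
L_F(F)=\mathbb 1\{S=Z\}\int_0^1\big(\mathbb 1\{Y>y\}-t_Z(y\mid X)\big)^2dy .
$$
Let $\mathcal C_p$ and $\mathcal C_F$ be any classes of receipt probabilities and outcome laws for which the following quantities are measurable:
$$
\Gamma_p=\Big(\mathbb E_n[L_p(\hat p)]-\inf_{p'\in\mathcal C_p}\mathbb E_n[L_p(p')]\Big)_+,\qquad
\Gamma_F=\Big(\mathbb E_n[L_F(\hat F)]-\inf_{F'\in\mathcal C_F}\mathbb E_n[L_F(F')]\Big)_+ .
$$

**Theorem 5 (Finite-sample policy guarantee).** Suppose Assumption 2 holds, $\hat e_1=e_1$ and $n\ge C\{\nu+\log(4/\alpha)\}$. With probability at least $1-\alpha$, simultaneously for all $\pi\in\Pi$,
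$$
V_-(\pi)\ge\hat V_-(\pi)-C\sqrt{\frac{\nu+\log(4/\alpha)}n}-C\,\mathbb E[a_0+a_1].
$$
If $\mathcal C_F$ contains the true outcome laws, the last expectation may be replaced by $\Gamma_F$. If $g$ is strongly concave and at least one of the two classes contains the truth, it may be replaced by $\max(\Gamma_p,\Gamma_F)$.

The guarantee applies to the empirical maximin rule and needs no unique or separated optimum. Its data-driven versions assume no convergence rate.

## 7 Discussion

The dependence of the sensitivity limits on the principal scores rules out the triple robustness available under PI. The same dependence makes the bounds concave, and this protects coverage when those scores are wrong. The choice of sensitivity model thus affects statistical robustness as well as identification. The density ratio model protects against poor principal scores. The event odds model protects against either nuisance fit and attains the best order available to any informative continuous model.

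Three qualifications apply. First, a badly fitted model gives a wider interval, and the extra width need not vanish. Second, the lower bounds concern procedures that know only error budgets for given fits, so additional structure such as smoothness can permit more. Third, we have assumed bounded outcomes, monotonicity and an independent training sample. Lemma 1's identity (4) concerns only a two-component mixture, so it may also be useful for survivor effects and other problems with an identified mixing fraction.

## Appendix A. Proofs of main results

We suppress the arm and the covariate value when they are fixed. Constants may change from line to line.

### A.1 Proof of Proposition 1

The cases $\gamma\in\{0,1\}$ are immediate, so let $0<\gamma<1$. The map $M(u)=\gamma g(u)+(1-\gamma)u$ is an increasing bijection of $[0,1]$.

Let $(G,H)$ be admissible, and put $u'=H((y,1])$ and $v'=G((y,1])$. Then $t(y)=\gamma v'+(1-\gamma)u'\le M(u')$, so $u'\ge u\{\gamma,t(y)\}$. Hence
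$$
\gamma v'=t(y)-(1-\gamma)u'\le\gamma v\{\gamma,t(y)\}.
$$
Integration over $y$ gives the upper bound.

For attainment, let $y^*(a)=\inf\{y\in[0,1]:t(y)\le a\}$, so that $y^*(a)>y$ exactly when $a<t(y)$. Let $H$ be the law of $y^*\{M(R)\}$ when $R$ is uniform. Let $G$ be its law when $R$ has distribution function $g$. Their survival functions are $u\{\gamma,t(y)\}$ and $v\{\gamma,t(y)\}$, so they mix to $F$ and attain the bound. If $E'$ is the preimage of $E$ under $y^*\circ M$, then, because $g'$ is nonincreasing,
$$
G(E)=\int_{E'}g'\le g\{\operatorname{Leb}(E')\}=g\{H(E)\}.
$$

This construction is measurable in $x$. Given $X$, draw a complier, always-taker or never-taker with probabilities $\pi_C(X)$, $1-p_0(X)$ and $1-p_1(X)$. Draw the two potential outcomes independently given $X$ and the stratum, using $G_z,H_z$ and the observed laws in the cells $Z\ne S$. Finally draw $Z$ independently given $X$. This full-data law satisfies Assumption 1 and (1), and it reproduces $P$. ∎

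### A.2 Proof of Lemma 1

Since $\hat\pi_C(X)=\hat\gamma_z\hat p_z$,
$$
(1-\hat\gamma_z)(p_z-\hat p_z)+(p_{1-z}-\hat p_{1-z})=\pi_C(X)-\hat\gamma_zp_z=p_z\delta_z .
$$
Taking conditional expectations in (3) therefore gives
$$
\begin{aligned}
\mathbb E[\hat N_z\mid X]={}&p_z\{T(\gamma_z,F_z)+b_z\}
+\Big(\frac{e_{1-z}}{\hat e_{1-z}}-1\Big)\hat m_z(p_{1-z}-\hat p_{1-z})\\
&+\Big(\frac{e_z}{\hat e_z}-1\Big)\Big[\{\hat T_z+(1-\hat\gamma_z)\hat m_z\}(p_z-\hat p_z)+p_z\!\int\hat w_z(t_z-\hat t_z)\,dy\Big],\\
\mathbb E[\hat D\mid X]={}&\pi_C(X)+\sum_z\Big(\frac{e_z}{\hat e_z}-1\Big)(p_z-\hat p_z).
\end{aligned}\tag{5}
$$
This proves the first claim.

For (4), fix $y$ and write $K=K_{\hat s}(\gamma)$ and $\hat K=K_{\hat s}(\hat\gamma)$. Subtracting the fitted mixture equation from the true one gives
$$
\xi:=t-\hat t-\hat\Delta\delta=\gamma(v-\hat v)+(1-\gamma)(u-\hat u). \tag{6}
$$
By definition, $b$ is the integral of
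$$
\hat\gamma\hat v+(\hat v-\hat w\hat\Delta)\delta+\hat w(t-\hat t)-\gamma v=\hat w\xi-\gamma(v-\hat v).
$$
Substituting $v-\hat v=\hat s(u-\hat u)-\ell$ in (6) gives $\xi=K(u-\hat u)-\gamma\ell$. Hence
$$
\gamma(v-\hat v)=\frac{\gamma\hat s}{K}\,\xi-\frac{\gamma(1-\gamma)}K\,\ell .
$$
Also $\gamma\hat s/K-\hat w=\hat s\delta/(K\hat K)$. The integrand is therefore
$$
-\frac{\hat s\,\delta\,\xi}{K\hat K}+\frac{\gamma(1-\gamma)}K\,\ell, \tag{7}
$$
which is (4). Concavity of $g$ gives $\ell\ge0$. ∎

### A.3 Proofs of Theorem 1 and Corollary 1

**Part (i).** By (4), $b\ge0$ if $F=\hat F$, and also if $\gamma=\hat\gamma$. Thus, in each argument, $T$ has an affine majorant that touches it at any prescribed point. This proves separate concavity.

If two fits are correct at $x$, all terms in (5) with a factor $e_z/\hat e_z-1$ vanish, and $b_z\ge0$. Hence $\mathbb E[\hat D]=\pi_C$ and $\mathbb E[\hat N]\ge\pi_C\theta_+$.

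**Part (ii).** Both $K$ and $\hat K$ lie between $1$ and $\hat s$, so $\hat s/(K\hat K)\in[\Lambda^{-1},\Lambda]$. Drop the term containing $\ell$ from (4), and use $\int|t-\hat t|\le d$. This gives the first inequality. Minimizing over $|\delta|$ gives the second.

**Part (iii).** The function $g(u)-u$ is concave, nonzero and vanishes at both endpoints. It is therefore at least $c\min(u,1-u)$. The slope bound gives $\hat t\le\Lambda\hat u$ and $1-\hat t\le\Lambda(1-\hat u)$. For independent $Y,Y'\sim\hat F$, it follows that
$$
\hat\kappa\ge c\int\hat t(1-\hat t)\,dy=\frac c2\,\mathbb E|Y-Y'|\ge c\operatorname{Var}(Y)\ge c\epsilon .
$$
Part (ii) and Young's inequality now yield
$$
b\ge\frac{\hat\kappa\delta^2}{2\Lambda}-\frac{\Lambda^3d^2}{2\hat\kappa}\ge c(\delta^2+d^2)-Cd^2 . \tag{8}
$$

Suppose $g$ is strongly concave. Then $\ell\ge k(u-\hat u)^2$. The two summands on the right of (6) have the same sign, so
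$$
\Lambda^{-1}|u-\hat u|\le|\xi|\le\Lambda|u-\hat u|. \tag{9}
$$
Assumption 2 implies $\epsilon\le\gamma\le1-\epsilon$. Hence (7) is at least
$$
c\xi^2-\Lambda|\delta||\xi|\ge\tfrac c2\xi^2-C\delta^2 .
$$
Since $0\le\hat\Delta\le1$, we have $\xi^2\ge(t-\hat t)^2/2-\delta^2$. Integrating gives $b\ge c(\delta^2+d^2)-C\delta^2$. Taking the better of this bound and (8) proves the lower bound.

If $g'$ is Lipschitz, then $\ell\le C(u-\hat u)^2\le C\xi^2$ by (9). So (7) is at most $C\{\delta^2+(t-\hat t)^2\}$, which gives the upper bound.

**Corollary 1.** Use $(X,V)$ as the covariate, and use the true nuisance functions given $X$ as the fits. The fitted propensity is then correct. Conditioning on $X$ alone shows that $\bar\theta$ is the endpoint computed from $X$. Lemma 1 shows that the endpoint computed from $(X,V)$ equals $\bar\theta-\sum_z\mathbb E[p_zb_z]/\pi_C$. The latter bounds $\theta$. Now use $b_z\ge0$ when $\delta_zd_z=0$, or use part (iii). ∎

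### A.4 Proof of Theorem 2

Solving for the receipt probabilities gives
$$
p_z=\frac{\gamma_{1-z}}{\gamma_0+\gamma_1-\gamma_0\gamma_1}.
$$
This map is Lipschitz on $[\epsilon,1]^2$, so $|p_z-\hat p_z|\le C(|\delta_0|+|\delta_1|)$. Put $W^2=\sum_z(\delta_z^2+d_z^2)$. The quantities $\hat T,\hat m,\hat w$ lie in $[0,1]$, so (5) gives
$$
\Big|\mathbb E[\hat N-\theta_+\hat D]-\sum_z\mathbb E[p_zb_z]\Big|\le C\,\mathbb E\big[|\hat e_1-e_1|\,W\big]. \tag{10}
$$
By Theorem 1(iii), $\sum_zp_zb_z\ge cW^2-C(a_0+a_1)$. Young's inequality lets the term $cW^2$ absorb the factor $W$ in (10). Thus
$$
\mathbb E[\hat N-\theta_+\hat D]\ge-CR,\qquad R=\mathbb E[(\hat e_1-e_1)^2+a_0+a_1].
$$
We may assume $R\le n^{-1/2}$, since otherwise the claim is trivial for $C\ge1$. Then (5) gives $\mathbb E[\hat D]\ge\epsilon/2$ for large $n$, and so $\bar\theta\ge\theta_+-CR$.

The variables $\hat N$ and $\hat D$ are uniformly bounded. On the cell $Z=S=z$, $\hat N$ is an increasing function of $Y$ with slope at least $\epsilon/\Lambda$, while $\hat D$ does not depend on $Y$. Assumption 2 therefore bounds $\operatorname{Var}(\hat N-\bar\theta\hat D)$ away from zero. We have
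$$
\hat\theta-\bar\theta=\frac{\mathbb E_n[\hat N-\bar\theta\hat D]}{\mathbb E_n[\hat D]} .
$$
Apply the Berry–Esseen theorem to the numerator and Chebyshev's inequality to the sample moments. Uniformly over the laws and fits considered, $\sqrt n(\hat\theta-\bar\theta)/\hat\sigma$ converges to a standard normal law, and $\hat\sigma\ge c$ with probability tending to one. The coverage is therefore at least
$$
\Phi(q_\alpha-C\sqrt nR)-\eta_n\ge1-\alpha-C\sqrt nR-\eta_n .
$$

Under the additional conditions, (10) and both bounds in Theorem 1(iii) give $|\bar\theta-\theta_+|=o(n^{-1/2})$. The coverage then tends to $1-\alpha$. ∎

### A.5 A mixture lemma

Let $P^1,\dots,P^m$ be laws of $O$ with a common atomless covariate law. Let $\lambda_1(x),\dots,\lambda_m(x)$ be measurable probability weights. Let $\bar P$ have the same covariate law and conditional law $\sum_j\lambda_j(x)P^j(\cdot\mid x)$. A *patchwork* has the same covariate law and conditional law $P^{j(x)}(\cdot\mid x)$, for some measurable index function $j(\cdot)$.

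**Lemma 2.** Fix $n$, an event $E$ for the sample, bounded measurable vector functions $f_1,\dots,f_m$ of $x$, and $\eta>0$. There is a patchwork $P$ with
$$
P^{\otimes n}(E)\ge\bar P^{\otimes n}(E)-\eta,\qquad
\Big\|\mathbb E[f_{j(X)}(X)]-\mathbb E\Big[\sum_j\lambda_j(X)f_j(X)\Big]\Big\|\le\eta .
$$

*Proof.* Partition the covariate space into $M$ sets of probability $1/M$, and attach an independent uniform variable to each. Let $j(x)$ be the first index at which $\lambda_1(x)+\dots+\lambda_j(x)$ exceeds the variable attached to the set containing $x$.

Average the law of the sample over these uniform variables. The result agrees with $\bar P^{\otimes n}$ on the event that the covariates fall in distinct sets. That event has probability at least $1-n^2/M$.

Each coordinate of $\mathbb E[f_{j(X)}(X)]$ is a sum of $M$ independent terms of size $O(1/M)$. It has the required mean and variance $O(1/M)$. So the second inequality fails with probability $O\{1/(M\eta^2)\}$. For large $M$, the average of $P^{\otimes n}(E)$ over the realizations satisfying it is at least $\bar P^{\otimes n}(E)-\eta$. One of these realizations has both properties. ∎

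Let $\vartheta_j(x)$ be the value of $\sum_zp_zT(\gamma_z,F_z)$ under $P^j$, and put
$$
\theta^*=\frac{\mathbb E[\sum_j\lambda_j(X)\vartheta_j(X)]}{\pi_C(\bar P)} .
$$
If $\widetilde{\mathcal U}_n$ is valid on all patchworks with $\pi_C>0$, then
$$
\bar P(\widetilde{\mathcal U}_n\ge\theta^*)\ge1-\alpha . \tag{11}
$$
To see this, apply Lemma 2 with $E=\{\widetilde{\mathcal U}_n<\theta^*-\eta'\}$, and with $f_j$ consisting of $\vartheta_j$ and the complier probability under $P^j$. For small $\eta$ the resulting patchwork has $\theta_+\ge\theta^*-\eta'$. Hence $\bar P^{\otimes n}(E)\le\alpha+\eta$. Let $\eta\downarrow0$ and then $\eta'\downarrow0$.

### A.6 Proof of Theorem 3

#### A.6.1 An exact decomposition and part (i)

Solving the mixture equation on the two linear pieces of $g$ gives
$$
\gamma v(\gamma,t)=\min\{w_\Lambda(\gamma)t,\ \gamma-w_{1/\Lambda}(\gamma)(1-t)\}.
$$
The two lines meet at $t=\tau(\gamma)=\{1+(\Lambda-1)\gamma\}/(\Lambda+1)$. For a continuous law, the true quantile $Q$ is defined by $t(Q)=\tau(\gamma)$.

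The value $J(\gamma;A,B)$ integrates the first line over $y>\hat Q$ and the second over $y<\hat Q$. Hence
$$
\begin{aligned}
h''&:=J(\gamma;A,B)-T(\gamma,F)\\
&=\{w_\Lambda(\gamma)-w_{1/\Lambda}(\gamma)\}\Big[\int_{\hat Q}^1\{t-\tau(\gamma)\}_+\,dy+\int_0^{\hat Q}\{\tau(\gamma)-t\}_+\,dy\Big]\ge0 .
\end{aligned}
$$
If $F$ has a density bounded away from zero, this also gives
$$
h''\le C\{t(\hat Q)-\tau(\gamma)\}^2. \tag{12}
$$

The calculation leading to (5) shows that $\mathbb E[\hat N_z\mid X]=p_z\{J(\hat\gamma;A,B)+\hat m\delta\}$. Write $K_s=K_s(\gamma)$, $\hat K_s=K_s(\hat\gamma)$ and $\zeta_s=K_s/\hat K_s$. We have $w_s(\gamma)-w_s(\hat\gamma)=s\delta/(K_s\hat K_s)$ and $w_s'(\hat\gamma)=s/\hat K_s^2$. Therefore
$$
J(\gamma;A,B)-J(\hat\gamma;A,B)-\hat m\delta
=\frac{\Lambda\delta}{\hat K_\Lambda^2}\Big(\frac A{\zeta_\Lambda}-\hat A\Big)
-\frac{\delta}{\Lambda\hat K_{1/\Lambda}^2}\Big(\frac B{\zeta_{1/\Lambda}}-\hat B\Big). \tag{13}
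$$
Substitute $\delta=\hat K_s(\zeta_s-1)/(s-1)$ in each term, and use
$$
(\zeta-1)\Big(\frac A\zeta-\hat A\Big)=\big(\sqrt A-\sqrt{\hat A}\big)^2-\Big(\sqrt{A/\zeta}-\sqrt{\hat A\zeta}\Big)^2 .
$$
Then (13) equals $h-h'$, where
$$
h'=\frac1{\Lambda-1}\left[\frac{\Lambda\big(\sqrt{A/\zeta_\Lambda}-\sqrt{\hat A\zeta_\Lambda}\big)^2}{\hat K_\Lambda}
+\frac{\big(\sqrt{B/\zeta_{1/\Lambda}}-\sqrt{\hat B\zeta_{1/\Lambda}}\big)^2}{\hat K_{1/\Lambda}}\right]\ge0 .
$$
We have shown that
$$
p_zT(\gamma_z,F_z)-\mathbb E[\hat N_z\mid X]=p_z(h_z-h_z'-h_z''). \tag{14}
$$

Since $\mathbb E[\hat D]=\pi_C$, the inequality in (i) follows. The uniform normal approximation in A.4 applies unchanged to this estimating function. Also $\mathbb E_n[\hat D]-\pi_C\to0$ in probability, uniformly on $\mathcal P_n(\beta)$. This proves asymptotic validity.

#### A.6.2 Part (ii)

We construct alternatives at which $h'$ and $h''$ are negligible. In the construction, unmarked nuisance functions refer to $P_0$.

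In each arm, consider the functions $1$, $\mathbb 1\{y>Q\}$, $(y-Q)_+$ and $(Q-y)_+$. Regularity keeps $Q$ in a compact subset of $(0,1)$ and keeps $A,B$ away from zero. The four functions are linearly independent, and their Lebesgue Gram matrix is continuous in $Q$. By the lower bound on the density, their Gram matrix under $F_z(\cdot\mid x)$ is uniformly nonsingular.

There is consequently a bounded measurable $f_z(x,y)$ in their span whose inner products with them are, in order,
$$
0,\qquad \tau'(\gamma_z),\qquad \frac{2A(\Lambda-1)}{K_\Lambda(\gamma_z)},\qquad \frac{2B(\Lambda^{-1}-1)}{K_{1/\Lambda}(\gamma_z)} . \tag{15}
$$
Put $\dot\gamma_z=(2-\gamma_z)/p_z$ and
$$
\chi_0=\sum_z\mathbb 1\{Z=z\}\frac{\mathbb 1\{S=z\}-p_z}{p_z(1-p_z)},\qquad
\chi=\chi_0+\sum_z\mathbb 1\{Z=S=z\}\,\dot\gamma_zf_z(X,Y).
$$
Let $\varphi=(\hat N-\theta_0\hat D)/\pi_0$. Under $P_0$ we have $\mathbb E[\varphi]=0$, $\mathbb E[\varphi\mid X,Z]=\mathbb E[\varphi\mid X]$ and $\mathbb E[\chi\mid X,Z]=0$.

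Fix $\lambda'>\lambda$. Choose $\beta'\in(0,\beta)$ so that
$$
\beta'/\pi_0+\lambda'\sigma_0>\beta/\pi_0+\lambda\sigma_0 .
$$
For a constant $a>0$ and large $n$, define
$$
d\bar P_n=\Big(1+\frac{\lambda'\varphi}{\sigma_0\sqrt n}\Big)dP_0,\qquad
dP_n^\pm=d\bar P_n\pm an^{-1/4}\chi\,dP_0 .
$$
These three laws share a covariate law and have propensity $e_1$. The law $\bar P_n$ is the equal mixture of $P_n^+$ and $P_n^-$.

Under $P_n^\pm$, uniformly in $x$, both receipt probabilities move by $\pm an^{-1/4}+O(n^{-1/2})$. Hence $\delta_z=\pm an^{-1/4}\dot\gamma_z+O(n^{-1/2})$. The outcome density in the cell $Z=S=z$ is multiplied by $1+\delta_zf_z+O(n^{-1/2})$. By (15), the nuisance functions under $P_n^\pm$ satisfy
$$
t(\hat Q)=\tau(\gamma)+O(n^{-1/2}),\qquad
A=\hat A\zeta_\Lambda^2+O(n^{-1/2}),\qquad
B=\hat B\zeta_{1/\Lambda}^2+O(n^{-1/2}).
$$
Thus $h_z'=O(n^{-1})$, and $h_z''=O(n^{-1})$ by (12). For either sign,
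$$
\sum_zp_zh_z=a^2n^{-1/2}I(x)+O(n^{-3/4}),
$$
where
$$
I=\sum_z\frac{\hat p_z\dot\gamma_z^2}{\Lambda-1}\left[\frac{\Lambda(\Lambda-1)^2\hat A}{\hat K_\Lambda^3}+\frac{(1-\Lambda^{-1})^2\hat B}{\hat K_{1/\Lambda}^3}\right]>0 .
$$
Choose $a$ so that $a^2\mathbb E_{P_0}[I(X)]=\beta'$.

For large $n$, every patchwork $P$ of $P_n^\pm$ then belongs to $\mathcal P_n(\beta)$. By (14), uniformly over these patchworks,
$$
\theta_+(P)-\theta_0=\frac{\pi_0\mathbb E_P[\varphi]+\beta'n^{-1/2}+o(n^{-1/2})}{\pi_0+O(n^{-1/4})}. \tag{16}
$$

Let $E_n$ be the event in part (ii). Lemma 2 supplies a patchwork $P$ with
$$
P^{\otimes n}(E_n)\ge\bar P_n^{\otimes n}(E_n)-n^{-1},\qquad
\big|\mathbb E_P[\varphi]-\lambda'\sigma_0n^{-1/2}\big|\le n^{-1}.
$$
By (16) and the choice of $\beta'$, the event $E_n$ implies $\widetilde{\mathcal U}_n<\theta_+(P)$ for large $n$. Asymptotic validity gives $\limsup\bar P_n^{\otimes n}(E_n)\le\alpha$.

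Since $\varphi$ is bounded, the log likelihood ratio of $\bar P_n^{\otimes n}$ to $P_0^{\otimes n}$ converges under $P_0$ to $\mathcal N(-\lambda'^2/2,\lambda'^2)$. The Neyman–Pearson lemma in the limiting Gaussian experiment (van der Vaart, 1998, Chapter 15) yields
$$
\limsup P_0^{\otimes n}(E_n)\le\Phi(\lambda'-q_\alpha).
$$
Let $\lambda'\downarrow\lambda$.

Under $P_0$, $\sqrt n(\mathcal U_n^\beta-\theta_0)$ converges to $\mathcal N(\beta/\pi_0+q_\alpha\sigma_0,\sigma_0^2)$. So $\mathcal U_n^\beta$ attains equality.

#### A.6.3 Part (iii)

Choose a bounded $f(x,y)$ whose inner products with the four functions above, in arm 1, are $0,0,1,0$. Define
$$
dP^\pm=\{1\pm r\chi_0\pm\eta ZSf(X,Y)\}\,dP_0 .
$$
Fix $\eta>0$ small. For all small $r$, these laws satisfy Assumption 2, have outcome densities bounded away from zero, and have $p_z=\hat p_z\pm r$.

The values $t_z(\hat Q)$ are unchanged and $\delta_z=\pm r\dot\gamma_z+O(r^2)$. So $h_z''=O(r^2)$ by (12). In arm 0 the outcome law is unchanged, and (13) is $O(r^2)$. In arm 1, $A-\hat A=\pm\eta+O(r)$ and $B=\hat B$. For either sign, (13) therefore equals
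$$
\Lambda\dot\gamma_1\eta r/\hat K_\Lambda^2+O(r^2).
$$
Hence, for small $r$, the sum of (14) over the arms is at least a positive multiple of $r$, for both signs and all $x$. Averaging over the signs gives $\theta^*\ge\theta_0+c_0r$. Apply (11) with $\bar P=P_0$. ∎

### A.7 Proof of Theorem 4

Write $\mu(F)=\int y\,dF$. Every general model has $T(0,F)=0$, $T(1,F)=\mu(F)$ and $T(\gamma,F)\ge\gamma\mu(F)$.

**Part (i).** Take the full-data law that assigns the top fraction $\gamma_z(x)$ of each observed mixture to compliers, splitting atoms if necessary. It attains $\theta_\infty(P_0)$. Let $P^j(\cdot\mid x)$ be its conditional observed-data law within stratum $j$, and let $\lambda_j(x)$ be the probability of that stratum. Then $\bar P=P_0$.

For compliers, $p_0=p_1=1$ and $\vartheta_j=\mu(G_0)+\mu(G_1)$. For the other strata, $\vartheta_j=0$. Thus $\theta^*=\theta_\infty(P_0)$, and (11) applies.

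**A formula for parts (ii) and (iii).** Let $(\bar\gamma,\bar F)=\sum_jl_j(\gamma^j,F^j)$ be a finite convex combination with $0<\gamma^j<1$. Mixing the laws $P_{\gamma^j,F^j}$ with weights
$$
\lambda_j=\frac{l_j(1+\gamma^j)}{1+\bar\gamma}
$$
gives $P_{\bar\gamma,\bar F}$, as one checks cell by cell. The arm-0 contribution is linear in $p_0$, because $\gamma_0$ and $F_0$ do not vary. Hence
$$
\theta^*-\theta_+(P_{\bar\gamma,\bar F})=\frac1{\bar\gamma}\Big\{\sum_jl_jT(\gamma^j,F^j)-T(\bar\gamma,\bar F)\Big\}. \tag{17}
$$

**Part (ii).** If all $F^j$ agree, the outcome fit is correct at every patchwork. If all $\gamma^j$ agree, the principal score fit is correct. In either case (11) holds with $\alpha+o(1)$ in place of $\alpha$. Convergence to $\theta_+(P_{\bar\gamma,\bar F})$ forces (17) to be nonpositive. This is separate concavity, and continuity extends it to $\gamma\in\{0,1\}$.

**Part (iii).** Let $F=\gamma G+(1-\gamma)H$ be the trimming decomposition, so that $T_\infty(\gamma,F)=\gamma\mu(G)$. Since $\omega>0$, we have $G\ne H$. Put $F^a=aG+(1-a)H$ and
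$$
\phi(a)=T(a,F^a)-a\mu(G)+2\omega a(1-a).
$$
This function is continuous, vanishes at $0$ and $1$, and satisfies $\phi(\gamma)\le-\omega/2$. It therefore has an interior minimizer $a_0$. For small $r$, the inequality $\phi(a_0+r)+\phi(a_0-r)\ge2\phi(a_0)$ reads
$$
\tfrac12\{T(a_0+r,F^{a_0+r})+T(a_0-r,F^{a_0-r})\}-T(a_0,F^{a_0})\ge2\omega r^2 .
$$
Take $P_0=P_{a_0,F^{a_0}}$. The two laws $P_{a_0\pm r,F^{a_0\pm r}}$ have $|\delta_1|=r$, $d_1\le r$ and $\delta_0=d_0=0$. The law $F^{a_0}$ is nondegenerate, so they satisfy Assumption 2 for small $\epsilon$ and $r$. Their patchworks have the same properties. Now apply (17) and (11). ∎

**Principal ignorability.** Here $T(\gamma,F)=\gamma\mu(F)$. In (17), take equal weights, $\gamma^\pm=\tfrac12\pm r_1$, and Bernoulli laws $F^\pm$ with means $\tfrac12\pm r_2$. The right side equals $2r_1r_2$. Holding either $r_1$ or $r_2$ fixed gives the lower bounds in the first row of Table 1. All upper bounds of order $r$ in that table follow from $b\ge-\Lambda|\delta|d$, which (4) also gives for $g(u)=u$.

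**Conservativeness.** For an ROC model and a nondegenerate $F$, mix $P_{\gamma+\eta,F}$ and $P_{\gamma-\eta,F}$ to obtain $P_{\gamma,F}$. By Theorem 1(ii), (17) is at most $-c\eta^2$. Apply Lemma 2 to the event $\{\widetilde{\mathcal U}_n\ge\theta_+(P_{\gamma,F})\}$. For every $n$, any bound valid at $P_{\gamma,F}$ then exceeds the sharp endpoint of some patchwork by at least $c\eta^2/2$, with probability at least $1-\alpha$ up to an arbitrarily small error.

### A.8 Proof of Theorem 5

After recoding the outcomes, Proposition 1, Lemma 1 and Theorem 1(iii) give, for every rule $\pi$,
$$
\pi_C\{1-V_-(\pi)\}=\mathbb E[\hat N_{\pi(X)}]-\mathbb E[p_{\pi(X)}b_{\pi(X)}]
\le\mathbb E[\hat N_{\pi(X)}]+C\,\mathbb E[a_0+a_1]. \tag{18}
$$
Put $\eta=[\{\nu+\log(4/\alpha)\}/n]^{1/2}$.

For a fixed bounded function $f$, the standard maximal inequality for VC classes gives
$$
\mathbb E\sup_{\pi\in\Pi}|(\mathbb E_n-\mathbb E)[\pi f]|\le C\|f\|_\infty\sqrt{(\nu+1)/n};
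$$
see Kitagawa and Tetenov (2018). Apply it with $f=\hat N_1-\hat N_0$, and use the bounded differences inequality. With probability at least $1-\alpha/2$,
$$
\sup_{\pi\in\Pi}\big|(\mathbb E_n-\mathbb E)[\hat N_{\pi(X)}]\big|+\big|\mathbb E_n[\hat D]-\pi_C\big|\le C\eta .
$$
On this event the sample size condition gives $\mathbb E_n[\hat D]\ge\epsilon/2$. Dividing (18) by $\pi_C$ proves the first claim.

For the remaining claims, the excess losses relative to the truth are
$$
\begin{aligned}
\mathbb E[L_F(\hat F)-L_F(F)]&=\sum_z\mathbb E[e_zp_zd_z^2]\ge c\sum_z\mathbb E[d_z^2],\\
\mathbb E[L_p(\hat p)-L_p(p)]&=\sum_z\mathbb E[e_z(\hat p_z-p_z)^2]\ge c\sum_z\mathbb E[\delta_z^2].
\end{aligned}
$$
Fix a class that contains the truth, taking $\mathcal C_F$ if $g$ is not strongly concave. The corresponding loss difference lies in $[-1,1]$, and its sample mean is at most the corresponding $\Gamma$. By Hoeffding's inequality, its expectation is at most $\Gamma+C\eta$ with probability at least $1-\alpha/2$. Hence $\mathbb E[a_0+a_1]\le C(\Gamma+\eta)$. A union bound completes the proof. ∎
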